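# How Wide Is Infinitely Wide? Sharp Rates for the Collapse of Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gaussian processes (Deep GP) become shallow Gaussian processes when their layers are made infinitely wide, one after another. At what finite width does this collapse occur? We answer this question for the standard stationary architectures. A Deep GP with isotropic layers of widths $H_1,\dots,H_{L-1}$, evaluated on $N$ inputs, is within total variation distance $CN^3\sum_\ell 1/H_\ell$ of its limiting GP. The constant is absolute: *it does not depend on the kernels, the inputs, the depth, or the conditioning of the limiting covariance*. RBF models give a matching lower bound for every $N\ge2$, every depth and all widths. For additive stationary layers the same upper bound holds with $C^N$ in place of $CN^3$, and exponential dependence on $N$ is unavoidable. Two Deep GP with the same limit can therefore need cubic and exponential width to reach it. No input-independent bound exists for ReLU networks.

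## 1 Introduction

Deep GP [8] compose random functions so that the model can adapt its covariance to data. Pleiss and Cunningham [27] showed that large width removes this ability. Their main theorem states that a Deep GP converges in distribution to a single-layer Gaussian process (**GP**) when the hidden widths tend to infinity in sequence. It extends to nonparametric models a phenomenon long known for neural networks [25, 26].

That theorem fixes the depth and the inputs, and gives no rate. Rates have since been proved for neural networks, including the optimal order $1/H$ at width $H$ [7, 16, 29]. On several inputs, these optimal rates assume a nondegenerate limiting covariance, and their constants depend on the data and the depth. Such dependence is a serious obstacle for Deep GP. Smooth kernels give nearly singular Gram matrices, and depth can drive distinct inputs together [13, 14, 22]. This leads to our question: *is there a width beyond which a Deep GP is nearly Gaussian, whatever its kernels and whatever the data?*

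For isotropic layers there is, and we determine it up to an absolute constant. Put $\tau=\sum_{\ell<L}1/H_\ell$. Theorems 1 and 3 show that, for all $N\ge2$ and all widths,
$$
\sup_{\text{isotropic kernels},\ N\text{ inputs}} d_{\rm TV}\big(\text{Deep GP},\ \text{limiting GP}\big)\ \asymp\ \min\{1,\ N^3\tau\}.
$$
At equal widths, *collapse is guaranteed exactly when $H\gg N^3L$*. Additive stationary layers also collapse uniformly over kernels and data, but they can require width exponential in $N$ (Theorems 1 and 4). The exponential bound extends to all continuous stationary kernels invariant under permutations and sign changes of coordinates, with no assumption on their scaling with dimension (Theorem 2). For the nonstationary kernels of [27], we add a qualitative simultaneous limit under a continuity assumption (Theorem 5).

The upper bounds rest on two observations. First, the variance of any linear combination of outputs is an integral of squared exponential sums with $N$ terms, and such sums obey growth bounds that ignore their frequencies. This removes the dependence on data and kernels. Second, infinitely wide layers can be absorbed into the preceding kernel without changing its symmetry. Errors therefore add across layers.

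## 2 Setup

### 2.1 Related Work

**Wide Deep GP.** The closest work is [27], whose authors hypothesize that their limit also holds when all widths grow together. Agrawal et al. [2] treat the subclass of bottlenecked neural networks. Aitchison et al. [3] describe isotropic Deep GP through Wishart matrices, a description that we also use.

**Rates for neural networks.** Basteri and Trevisan [4] prove a Wasserstein rate $H^{-1/2}$. Agazzi et al. [1] extend it to tensor programs, including programs with scalar kernel variables, with constants that depend on the program and its inputs. The rate $1/H$ is due to Favaro et al. [16] for one input. For several inputs with nondegenerate covariance, it is due to Trevisan [29] in Wasserstein distance and to Celli and Peccati [7] in total variation. Celli [6] adds Edgeworth expansions.

For general weights, Celli [5] gives a fully explicit bound of order $H^{-1/2}$. It contains a factor $N^N$ and inverse powers of a smallest eigenvalue, and in general allows depth $O((\log H)^{1/3})$. We know of no earlier total variation bound for nonlinear Deep GP that is uniform over inputs, or sharp jointly in $N$, $L$ and $H$.

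**Depth.** The ratio $L/H$ is known to govern non-Gaussian effects in neural networks [18, 19, 23]. Deep GP of fixed width and growing depth are studied in [13, 14, 22]. The product of chi-squared variables in our lower bound is familiar from these works.

**Borrowed tools.** Frequency-independent bounds for exponential sums go back to Turán [30]. Erdélyi, Musco and Musco [15] prove one-dimensional versions with Gaussian weight and apply them to kernel approximation. Lemma 2 is a multivariate bound of this kind. Lemma 1 is a dimension-free form of the second-order estimates for conditionally Gaussian vectors in [7, 16, 29]; its deterministic case is in [10]. We also use the two-direction variance computation of Diaconis and Freedman [11], a graph expansion from the analysis of sparse embeddings [21], and the flat limit of smooth kernels [12].

### 2.2 A Spectral Perspective on the Conditional Covariance

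Throughout, $C>1$ and $c>0$ are absolute constants that may change between occurrences. We write $\gamma_n=\mathcal N(0,I_n)$ and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

A Deep GP is a composition $f_L\circ\dots\circ f_1$ of $L\ge2$ independent layers. Layer $\ell$ has $H_\ell$ i.i.d. coordinates with law $\mathcal{GP}(0,k_\ell)$, and $H_L=1$. On inputs $x_1,\dots,x_N$, the conditional covariances form a Markov chain starting at $K_1=[k_1(x_j,x_{j'})]$. Given $K_\ell$, draw an $N\times H_\ell$ matrix with i.i.d. $\mathcal N(0,K_\ell)$ columns, call its rows $z_1,\dots,z_N$, and set $K_{\ell+1}=[k_{\ell+1}(z_j,z_{j'})]$. The outputs have the mixture law
$$P=\mathbb E\,\mathcal N(0,K_L).$$

A **profile** is a function $\varphi(s)=\int_{[0,\infty)}e^{-ts/2}\,\nu(dt)$ of $s\ge0$, where $\nu$ is a finite positive measure. A continuous stationary covariance $k(z,z')=\kappa(z-z')$ on $\mathbb R^H$ is called:

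- **isotropic** with profile $\varphi$ if $\kappa(z)=\varphi(|z|^2/H)$. By Schoenberg's theorem [28], these are exactly the continuous radial kernels valid in every dimension. They include the RBF, Matérn and rational quadratic kernels.
- **additive** if $\kappa(z)=\frac1H\sum_i\kappa_0(z_i)$ for a continuous stationary covariance $\kappa_0$ on $\mathbb R$. Its profile is $\varphi(s)=\mathbb E\,\kappa_0(\sqrt s\,g)$, where $g\sim\gamma_1$.
- **symmetric** if $\kappa$ is invariant under permutations and sign changes of coordinates. This class contains the previous two.

For a profile $\varphi$ and a covariance matrix $K$, define
$$\varphi[K]_{jj'}=\varphi(K_{jj}+K_{j'j'}-2K_{jj'}).$$

A criterion of [27] says that $P$ is Gaussian precisely when $K_L$ is deterministic. We first quantify one direction of it.

**Lemma 1.** *Let $\Sigma$ be a fixed and $\hat\Sigma$ a random covariance matrix, with $\ker\Sigma\subseteq\ker\hat\Sigma$ almost surely. Let $n=\operatorname{rank}\Sigma$, choose $u_1,\dots,u_n$ with $u_\alpha^\top\Sigma u_\beta=\delta_{\alpha\beta}$, and put $M_{\alpha\beta}=u_\alpha^\top\hat\Sigma u_\beta-\delta_{\alpha\beta}$. Then*
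$$d_{\rm TV}\big(\mathbb E\,\mathcal N(0,\hat\Sigma),\ \mathcal N(0,\Sigma)\big)\le\|\mathbb EM\|_F+C\,\mathbb E\|M\|_F^2 .$$

*Proof.* Both laws live on the range of $\Sigma$, where $y\mapsto(u_\alpha^\top y)_\alpha$ is injective. It therefore suffices to compare $\mathbb E\,\mathcal N(0,I+M)$ with $\gamma_n$.

Let $\mathrm{He}_j$ be the Hermite tensors and put $\pi_m(M)=\langle M^{\otimes m},\mathrm{He}_{2m}\rangle/(2^mm!)$. Since $\|\langle T,\mathrm{He}_j\rangle\|_{L^2(\gamma_n)}^2=j!\,\|\operatorname{Sym}T\|_F^2$, we have $\|\pi_m(M)\|_{L^2}\le\|M\|_F^m$. For $\|M\|_F<1$, the measure $\sum_m\pi_m(M)\gamma_n$ has Laplace transform $e^{u^\top(I+M)u/2}$, so it equals $\mathcal N(0,I+M)$.

Write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. For $j\in\{1,2\}$ and every symmetric $M\succeq-I$,
$$\Big\|\mathcal N(0,I+M)-\sum_{m=0}^j\pi_m(M)\gamma_n\Big\|_1\le C\|M\|_F^{j+1}.\tag{1}$$
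This follows from a geometric series if $\|M\|_F\le1/2$, and from the triangle inequality otherwise. Take $j=1$, average over $M$, and use the linearity of $\pi_1$. ∎

The matrix $M$ is a *relative* error, so we must control it even in directions where $\Sigma$ is tiny. The next lemma makes this possible. Write $\|p\|$ for the $L^2(\gamma_N)$ norm, and put $b(w)=1+|w|^2/N$.

**Lemma 2.** *Let $p(w)=\sum_{j=1}^Nv_je^{\mathrm i a_j\cdot w}$ on $\mathbb R^N$, with arbitrary $v_j\in\mathbb C$ and $a_j\in\mathbb R^N$. Then*
$$|p(w)|\le(Cb(w))^N\|p\|,\tag{2}$$
$$\int|p|^4d\gamma_N\le C^N\|p\|^4,\qquad\int|p|^2e^{|w|^2/4}d\gamma_N\le C^N\|p\|^2,\tag{3}$$
$$\int|p|^2e^{|w|^2/(4N)}d\gamma_N\le C\|p\|^2.\tag{4}$$

*Proof.* Fix $w$, let $m=\lceil2N+|w|^2\rceil\le3Nb(w)$, and draw $g\sim\gamma_N$. The sequence $y_r=p\big(g+\frac rm(w-g)\big)$ has the form $\sum_jv_j'\zeta_j^r$ with $|\zeta_j|=1$, and $y_m=p(w)$. Newton interpolation gives
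$$\zeta^m=\sum_{n=0}^{N-1}h_{m-n}(\zeta_1,\dots,\zeta_{n+1})\prod_{j\le n}(\zeta-\zeta_j)\qquad\text{for }\zeta\in\{\zeta_1,\dots,\zeta_N\}.$$
Here $h_{m-n}$ is the complete homogeneous symmetric polynomial, which has $\binom mn$ monomials. The coefficients of the product have absolute sum at most $2^n$. Hence
$$|p(w)|\le\sum_{n<N}2^n\binom mn\max_{0\le r<N}|y_r|\le(2em/N)^N\max_{0\le r<N}|y_r|.$$

For $r<N$, put $t=r/m\le1/2$. The point defining $y_r$ has law $\mathcal N(tw,(1-t)^2I)$. Its density relative to $\gamma_N$ is at most
$$(1-t)^{-N}\exp\Big(\frac{t|w|^2}{2(2-t)}\Big)\le2^Ne^{N/2}.$$
Thus $\mathbb E\max_{r<N}|y_r|^2\le N2^Ne^{N/2}\|p\|^2$, which proves (2).

Since $b(w)\le16e^{|w|^2/(16N)}$, (2) gives $|p(w)|^2\le C^Ne^{|w|^2/8}\|p\|^2$. Integration yields (3). Finally, (4) follows from the second bound in (3) by Jensen's inequality for $x\mapsto x^{1/N}$ under the probability measure $|p|^2\gamma_N/\|p\|^2$. ∎

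To handle depth, write $\psi\diamond\kappa=\psi(2\kappa(0)-2\kappa)$, where $\psi$ is a profile and $\kappa$ is a stationary covariance or a profile. The following closure property is classical [28].

**Lemma 3.** *Let $\psi$ be a profile. If $\kappa$ is symmetric, so is $\psi\diamond\kappa$. If $\varphi$ is a profile, so is $\psi\diamond\varphi$, and $(\psi\diamond\varphi)[K]=\psi[\varphi[K]]$.*

*Proof.* If $\nu$ is the measure of $\psi$, then
$$\psi\diamond\kappa=\int e^{-t\kappa(0)}\sum_{m\ge0}\frac{t^m\kappa^m}{m!}\,\nu(dt).$$
Stationary covariances and profiles are both closed under products and under positive mixtures of finite total mass. Continuity and invariance are inherited from $\kappa$. The last identity holds because $\varphi[K]_{jj}=\varphi(0)$. ∎

## 3 Stationary Deep GP Collapse Uniformly over Kernels and Data

In the next two theorems, the first kernel $k_1$ and the inputs are arbitrary. The kernels may differ between layers and may depend on the widths. Any of the covariance matrices may be singular.

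**Theorem 1.** *Suppose each of $k_2,\dots,k_L$ is isotropic or additive, with profiles $\varphi_2,\dots,\varphi_L$. Let $K_\infty=\varphi_L[\cdots\varphi_2[K_1]\cdots]$. For all $N$, $L$ and widths,*
$$d_{\rm TV}\big(P,\mathcal N(0,K_\infty)\big)\le\sum_{\ell=1}^{L-1}\frac{A_\ell}{H_\ell},\qquad A_\ell=\begin{cases}CN^3&\text{if }k_{\ell+1}\text{ is isotropic},\\ C^N&\text{if }k_{\ell+1}\text{ is additive}.\end{cases}$$

For fixed profiles, $K_\infty$ does not depend on the widths and is the covariance of the limit in [27]. The widths may therefore grow in any order, and the depth and the number of inputs may grow with them.

General symmetric kernels, such as tensor products or compactly supported radial kernels, need not have a limit as the dimension grows. We compare these models with the GP that has the same second moments.

**Theorem 2.** *If $k_2,\dots,k_L$ are symmetric, then $d_{\rm TV}\big(P,\mathcal N(0,\mathbb EK_L)\big)\le C^N\tau$.*

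Both theorems are proved in Appendix A.

**Posteriors collapse at the same rate on average.** Let $Q$ be the Gaussian law in either theorem, with any test points counted among the $N$ inputs. Generate observations $y$ from the Deep GP outputs through any likelihood. Under the two priors, the joint laws of outputs and observations are at distance $d_{\rm TV}(P,Q)$, and the laws of $y$ are no further apart. The triangle inequality gives
$$\mathbb E_y\,d_{\rm TV}\big(P(\cdot\mid y),Q(\cdot\mid y)\big)\le2\,d_{\rm TV}(P,Q).$$
So an isotropic Deep GP with $H\gg N^3L$ predicts almost exactly like its limiting GP, even on data that it generated itself.

## 4 The Difference Between Isotropic and Additive Layers: Lower Bounds

The bounds of Theorem 1 might appear wasteful, or one might hope to improve them by choosing a better Gaussian approximation. The next two theorems rule out both possibilities, apart from the constants.

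**Theorem 3.** *For every $N\ge2$, $L\ge2$ and $H_1,\dots,H_{L-1}$, there are a Deep GP with isotropic RBF layers and $N$ equispaced inputs in $\mathbb R$ such that every centered Gaussian law $Q$ satisfies*
$$d_{\rm TV}(P,Q)\ge c\min\{1,N^3\tau\}.$$

**Theorem 4.** *Let $L=2$ and $k_2(z,z')=\frac1H\sum_{i=1}^He^{-(z_i-z_i')^2/2}$. For every $N\ge2$ and $H$, there are an RBF kernel $k_1$ and $N$ equispaced inputs in $\mathbb R$ such that every centered Gaussian law $Q$ satisfies*
$$d_{\rm TV}(P,Q)\ge c\min\{1,e^{N/4}/H\}.$$

The proofs are in Appendix B. Both use the fact that $N$ nearby inputs reveal $N-1$ derivatives. An isotropic layer multiplies the variance of the $r$-th derivative by $s^r$, where $s$ is a common random stretch with variance of order $\tau$. Summing the squared sensitivities $r^2$ produces $N^3$. An additive layer instead multiplies that variance by $\frac1H\sum_ig_i^{2r}$, which concentrates only at exponential width.

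**Example.** The additive RBF kernel of Theorem 4 is the one used in the regression experiments of [27]. Its profile $(1+s)^{-1/2}$ also defines an isotropic rational quadratic kernel. The two resulting Deep GP have the same infinite-width limit. The isotropic one is always close to it when $H\gg N^3$, while the additive one can remain far from every centered Gaussian at $H=\lfloor e^{N/4}\rfloor$.

## 5 Without Stationarity, Collapse Need Not Be Uniform

**ReLU networks admit no uniform bound.** Let $f(x)=H^{-1/2}\sum_iv_i\max\{0,w_ix+b_i\}$ have independent standard Gaussian parameters. Almost surely, $f(\epsilon)-2f(0)+f(-\epsilon)=0$ exactly when $|b_i/w_i|\ge\epsilon$ for all $i$. Choose $\epsilon$ so that this event has probability $1/2$. A Gaussian law gives a hyperplane probability $0$ or $1$. At every width, therefore, there are three inputs on which the network is at distance at least $1/2$ from all Gaussian laws.

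**Simultaneous limits still hold.** The kernels considered in [27] have the form
$$k(z,z')=\int\rho\Big(\frac1H\sum_{i=1}^H\phi(z_i\xi_i-z_i'\xi_i')\Big)\,d\mu_H(\xi,\xi').\tag{5}$$
Here $\rho$ is bounded and continuous, and $\phi$ is polynomially bounded. We take $\mu_H$ to be a signed measure on $[-B,B]^{2H}$ of total variation at most $B$, with $B$ independent of $H$. For continuous $\phi$, a short argument confirms the simultaneous limit hypothesized in [27].

**Theorem 5.** *Fix $L$ and the inputs, and let each of $k_2,\dots,k_L$ have the form (5) with $\phi$ continuous. As $\min_{\ell<L}H_\ell\to\infty$, the laws $P$ are tight and all their limit points are Gaussian. If the sequential limit $\lim_{H_{L-1}\to\infty}\cdots\lim_{H_1\to\infty}P$ exists, then the simultaneous limit exists and equals it.*

The proof is in Appendix C. Existence is not automatic. For example, it can fail for the kernel $\exp\big(-\frac1{2H}\sum_i\xi_i^2(z_i-z_i')^2\big)$ when $\xi_i\in\{1,2\}$ and the averages of $\xi_i^2$ oscillate.

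## 6 Discussion

For isotropic Deep GP, the single quantity $N^3\sum_\ell1/H_\ell$ determines the worst-case distance from the GP limit. No choice of lengthscales, smoothness or data prevents collapse once it is small. Additive layers can resist collapse for exponentially longer, so the limiting kernel alone does not determine how wide a model must be to behave like its limit.

Our lower bounds use tightly clustered inputs and noiseless outputs. Well-separated data or noisy observations may allow collapse at smaller widths. For additive layers, we have not determined the best base of the exponential or the sharp joint dependence on $N$ and $L$. For nonstationary kernels, Theorem 5 gives no rate.

## Appendix A: Proofs of Theorems 1 and 2

We first treat two layers. Let $K$ be any $N\times N$ covariance matrix, and choose $a_j\in\mathbb R^N$ with $K_{jj'}=a_j\cdot a_{j'}$. The hidden features can be written $z_j=G^\top a_j$, where $G$ is an $N\times H$ standard Gaussian matrix. For a stationary covariance $\kappa$ on $\mathbb R^H$, put
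$$\hat\Sigma=[\kappa(z_j-z_{j'})],\qquad\mathcal T(K,\kappa)=\mathbb E\,\mathcal N(0,\hat\Sigma).$$
For $v\in\mathbb R^N$ and $t\ge0$, let $p_{v,t}(w)=\sum_jv_je^{\mathrm i\sqrt t\,a_j\cdot w}$. If the profile $\varphi$ has measure $\nu$, then
$$u^\top\varphi[K]\,v=\iint\overline{p_{u,t}}\,p_{v,t}\;d\gamma_N\,\nu(dt).\tag{6}$$

### A.1 Two Layers with an Isotropic Kernel

**Lemma 4.** *If $\kappa$ is isotropic with profile $\varphi$, then $d_{\rm TV}\big(\mathcal T(K,\kappa),\mathcal N(0,\varphi[K])\big)\le CN^3/H$.*

*Proof.* We may assume $H\ge N$. Let $\Sigma=\varphi[K]$ and $S=GG^\top/H$, and let $\Lambda_S$ be the density of $\mathcal N(0,S)$ relative to $\gamma_N$. Since $|z_j-z_{j'}|^2/H=(a_j-a_{j'})^\top S(a_j-a_{j'})$, the quantity $u^\top\hat\Sigma v$ equals the integral in (6) with the extra factor $\Lambda_S$. In particular, $\ker\Sigma\subseteq\ker\hat\Sigma$.

Take $u_\alpha$ and $M$ as in Lemma 1. The functions $p_\alpha(t,w)=p_{u_\alpha,t}(w)$ are orthonormal in $L^2(\nu\otimes\gamma_N)$, and
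$$M_{\alpha\beta}=\langle p_\alpha,(\Lambda_S-1)p_\beta\rangle.\tag{7}$$

*Truncation.* Put $\Delta=S-I$. With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ lie within $\sqrt N+u$ of $\sqrt H$ [9, Theorem II.13]. Hence $\mathbb E\|\Delta\|_{\rm op}^2\le CN/H$. By Markov's inequality, the event $\Omega=\{\|\Delta\|_{\rm op}\le1/(20N)\}$ satisfies
$$\mathbb P(\Omega^c)\le CN^3/H.\tag{8}$$

*Pointwise estimates.* Fix $w$ and write $b=b(w)$. Decompose
$$\log\Lambda_S(w)=\tfrac12w^\top(I-S^{-1})w-\tfrac12\log\det S=\lambda+r,\qquad\lambda=\tfrac12(w^\top\Delta w-\operatorname{tr}\Delta).$$
We have $I-S^{-1}=\Delta-\Delta S^{-1}\Delta$, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. On $\Omega$ it follows that
$$|r|\le|\Delta w|^2+\|\Delta\|_F^2\le Nb\|\Delta\|_{\rm op}^2,\qquad|\lambda|+|r|\le b/20.$$
Also $\mathbb E\lambda=0$ and $\mathbb E\lambda^2=\|ww^\top-I\|_F^2/(2H)\le N^2b^2/H$. Therefore
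$$\mathbb E[|r|1_\Omega]\le\frac{CN^2b}H,\qquad\mathbb E[(\lambda+r)^21_\Omega]\le\frac{CN^2b^2}H,\qquad|\mathbb E[\lambda1_\Omega]|=|\mathbb E[\lambda1_{\Omega^c}]|\le\frac{CN^{5/2}b}H.$$
The last bound uses Cauchy–Schwarz and (8). Now apply $|e^x-1|\le|x|e^{|x|}$ and $|e^x-1-x|\le x^2e^{|x|}$, and absorb powers of $b$ into the exponentials:
$$\mathbb E[(\Lambda_S(w)-1)^21_\Omega]\le\frac{CN^2}He^{b/4},\qquad\big|\mathbb E[(\Lambda_S(w)-1)1_\Omega]\big|\le\frac{CN^{5/2}}He^{b/8}.$$

*Integration.* Applying (4) for each $t$ gives $\iint|p_\beta|^2e^{b/4}\,d\gamma_N\,d\nu\le C$. Bessel's inequality, applied to each column of (7), now yields
$$\mathbb E\|M1_\Omega\|_F^2\le\sum_\beta\iint|p_\beta|^2\,\mathbb E[(\Lambda_S-1)^21_\Omega]\,d\gamma_N\,d\nu\le\frac{CN^3}H,$$
$$\|\mathbb E[M1_\Omega]\|_F^2\le\sum_\beta\iint|p_\beta|^2\,\big|\mathbb E[(\Lambda_S-1)1_\Omega]\big|^2\,d\gamma_N\,d\nu\le\frac{CN^6}{H^2}.$$
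Replacing $\hat\Sigma$ by $\Sigma$ on $\Omega^c$ changes the mixture by at most $\mathbb P(\Omega^c)$ and replaces $M$ by $M1_\Omega$. Lemma 1 and (8) complete the proof. ∎

### A.2 Two Layers with a Symmetric Kernel

By Bochner's theorem, $\kappa(z)=\int\cos(\xi\cdot z)\,\mu(d\xi)$ for a unique finite even measure $\mu\ge0$. Define the profile $\bar\kappa(s)=\int e^{-s|\xi|^2/2}\mu(d\xi)$, so that $\mathbb E\hat\Sigma=\bar\kappa[K]$. For an additive kernel, $\bar\kappa$ is the profile defined in Section 2.2.

**Lemma 5.** *If $\kappa$ is symmetric, then $d_{\rm TV}\big(\mathcal T(K,\kappa),\mathcal N(0,\bar\kappa[K])\big)\le C^N/H$.*

*Proof.* Apply Lemma 1 with $\Sigma=\mathbb E\hat\Sigma$. The null-space condition is automatic, and $\mathbb EM=0$. Define
$$Y_t(w)=\big[\operatorname{Re}\,\overline{p_{u_\alpha,t}(w)}\,p_{u_\beta,t}(w)\big]_{\alpha\beta},\qquad m(t)=\sum_\alpha\|p_{u_\alpha,t}\|^2.$$
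With $\theta=\xi/|\xi|$, we have
$$M=\int_{\xi\ne0}\big(Y_{|\xi|^2}(G\theta)-\mathbb EY_{|\xi|^2}(G\theta)\big)\,\mu(d\xi).$$
By (6), $\int m(|\xi|^2)\,\mu(d\xi)=\operatorname{rank}\Sigma\le N$. Since $\|Y_t\|_F\le\sum_\alpha|p_{u_\alpha,t}|^2$, the first bound in (3) gives
$$\Big(\int\|Y_t\|_F^2\,d\gamma_N\Big)^{1/2}\le C^Nm(t).$$

The standard Gaussian vectors $G\theta$ and $G\theta'$ have cross-covariance $(\theta\cdot\theta')I$. By Mehler's formula, Hermite components of degree $j$ contribute to a covariance with the factor $(\theta\cdot\theta')^j$. Each $Y_t$ is even, because $p_{u,t}(-w)=\overline{p_{u,t}(w)}$, so its component of degree one vanishes. Cauchy–Schwarz gives
$$\mathbb E\|M\|_F^2\le C^N\iint_{\xi,\xi'\ne0}(\theta\cdot\theta')^2\,m(|\xi|^2)\,m(|\xi'|^2)\,\mu(d\xi)\,\mu(d\xi').$$
By uniqueness, $\mu$ is invariant under signed permutations. Averaging over their action on $\xi$ replaces $(\theta\cdot\theta')^2$ by $1/H$. Hence $\mathbb E\|M\|_F^2\le C^NN^2/H$, which proves the lemma. ∎

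### A.3 An Additive Kernel Followed by Infinitely Wide Layers

The kernel $\psi\diamond\kappa$ need not be additive when $\kappa$ is, so we need one more estimate.

**Lemma 6.** *If $\kappa$ is additive with profile $\varphi$, and $\psi$ is any profile, then*
$$d_{\rm TV}\big(\mathcal T(K,\psi\diamond\kappa),\ \mathcal N(0,(\psi\diamond\varphi)[K])\big)\le C^N/H.$$

*Proof.* We may assume $H\ge16^{2N}$ and $\kappa_0(0)>0$. By Lemmas 3 and 5, it suffices to compare the Gaussians with covariances $\Sigma'=\overline{\psi\diamond\kappa}\,[K]$ and $\Sigma=(\psi\diamond\varphi)[K]$.

Let $\nu$ be the measure of $\psi$, and let $\mu_0$ be the even spectral measure of $\kappa_0$. Given $t$, draw a Poisson number, with mean $t\kappa_0(0)$, of independent variables $\omega_m\sim\mu_0/\kappa_0(0)$. Give each an independent uniform index $i_m\in\{1,\dots,H\}$. Put
$$\xi=\sum_m\omega_me_{i_m},\qquad T=\sum_m\omega_m^2.$$
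Then $\mathbb Ee^{\mathrm i\xi\cdot z}=e^{-t(\kappa(0)-\kappa(z))}$ and $\mathbb Ee^{-sT/2}=e^{-t(\varphi(0)-\varphi(s))}$. By (6),
$$v^\top\Sigma'v=\int\mathbb E\|p_{v,|\xi|^2}\|^2\,\nu(dt),\qquad v^\top\Sigma v=\int\mathbb E\|p_{v,T}\|^2\,\nu(dt).\tag{9}$$

Condition on the number and the magnitudes of the $\omega_m$. If $T=0$ or $p_{v,T}=0$, the two norms in (9) agree. Otherwise their squared ratio is $h(R)$, where
$$R=|\xi|^2/T,\qquad h(s)=\|p_{v,sT}\|^2/\|p_{v,T}\|^2.$$

*Moments of $R$.* Put $y_m=|\omega_m|/\sqrt T$, so that $\sum_my_m^2=1$. With independent uniform signs $\epsilon_m$,
$$R-1=\sum_{m\ne m'}y_my_{m'}\epsilon_m\epsilon_{m'}1\{i_m=i_{m'}\}.$$
Thus $\mathbb ER=1$. Each term in the expansion of $(R-1)^n$ defines a multigraph with $n$ edges on some vertex set $U$, of size $q\ge2$. Its expectation vanishes unless all degrees are even. In that case it is at most $H^{-q/2}\prod_{m\in U}y_m^2$, since all degrees are at least two and there are at most $q/2$ components.

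At most $q^{2n}\le4^{nq}$ terms have a given vertex set, and $\sum_{|U|=q}\prod_{m\in U}y_m^2\le1/q!$. For even $2\le n\le2N$, we conclude that
$$\mathbb E(R-1)^n\le\sum_{q\ge2}\frac{(4^n/\sqrt H)^q}{q!}\le\frac{16^n}H.\tag{10}$$

*Regularity of $h$.* For $s>0$,
$$h(s)=\|p_{v,T}\|^{-2}\int|p_{v,T}|^2\,s^{-N/2}e^{(1-1/s)|w|^2/2}\,d\gamma_N.$$
On the complex disc $|s-1|<1/3$ we have $|1-1/s|<1/2$. By (3), $h$ extends holomorphically to this disc with $|h|\le C^N$. By (2), $h(s)\le C^N\max\{1,s\}^{2N}$ for all $s\ge0$. Use Cauchy's estimates when $|s-1|\le1/6$, and the growth bound otherwise. For all $s\ge0$, this gives
$$|h(s)-1-h'(1)(s-1)|\le C^N\big((s-1)^2+(s-1)^{2N}\big).$$

Combining this with (10), we get $|\mathbb Eh(R)-1|\le C^N/H$. By (9),
$$|v^\top(\Sigma'-\Sigma)v|\le(C^N/H)\,v^\top\Sigma v\qquad\text{for all }v.$$
Lemma 1 now applies with $\hat\Sigma=\Sigma'$ and $\|M\|_F\le\sqrt N\,C^N/H$. This proves the claim, which is trivial if the last quantity exceeds one. ∎

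### A.4 Arbitrary Depth

*Proof of Theorem 1.* Write $k_\ell(z,z')=\kappa_\ell(z-z')$ for $\ell\ge2$. Define profiles backwards by
$$\psi_{L-1}=\varphi_L,\qquad\psi_\ell=\psi_{\ell+1}\diamond\varphi_{\ell+1}\quad(\ell\le L-2).$$
Let $Q_\ell=\mathbb E\,\mathcal N(0,\psi_\ell[K_\ell])$ for $\ell<L$, and let $Q_L=P$. By Lemma 3, $Q_1=\mathcal N(0,K_\infty)$.

Put $\tilde\kappa_{L-1}=\kappa_L$, and $\tilde\kappa_\ell=\psi_{\ell+1}\diamond\kappa_{\ell+1}$ for $\ell\le L-2$. In the latter case, $\psi_{\ell+1}[K_{\ell+1}]=[\tilde\kappa_\ell(z_j-z_{j'})]$, where the $z_j$ are the outputs of layer $\ell$. Hence $Q_{\ell+1}=\mathbb E\,\mathcal T(K_\ell,\tilde\kappa_\ell)$ for every $\ell<L$. By convexity of total variation,
$$d_{\rm TV}(Q_{\ell+1},Q_\ell)\le\sup_Kd_{\rm TV}\big(\mathcal T(K,\tilde\kappa_\ell),\ \mathcal N(0,\psi_\ell[K])\big).\tag{11}$$

If $\kappa_{\ell+1}$ is isotropic, then $\tilde\kappa_\ell$ is isotropic with profile $\psi_\ell$, and Lemma 4 bounds (11) by $CN^3/H_\ell$. If it is additive, the bound is $C^N/H_\ell$, by Lemma 5 for $\ell=L-1$ and by Lemma 6 otherwise. Sum over $\ell$. ∎

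*Proof of Theorem 2.* Use the same construction, but define $\psi_\ell=\overline{\tilde\kappa_\ell}$ at each backward step. Each $\tilde\kappa_\ell$ is symmetric by Lemma 3, so Lemma 5 bounds (11) by $C^N/H_\ell$. Backward induction and the Markov property give $\psi_\ell[K_\ell]=\mathbb E[K_L\mid K_\ell]$. Thus $Q_1=\mathcal N(0,\mathbb EK_L)$, and summing over $\ell$ completes the proof. ∎

## Appendix B: Proofs of Theorems 3 and 4

For a random vector $Y$ with independent copy $Y'$, define
$$\Gamma(Y)=d_{\rm TV}\big(Y,(Y+Y')/\sqrt2\big).$$
The triangle inequality gives $|\Gamma(Y)-\Gamma(\tilde Y)|\le3d_{\rm TV}(Y,\tilde Y)$. Since $\Gamma$ vanishes on centered Gaussians, $Y$ is at distance at least $\Gamma(Y)/3$ from each of them.

Linear maps do not increase $\Gamma$. Moreover, $\Gamma$ is lower semicontinuous under convergence in distribution, because total variation is. It therefore suffices to bound $\Gamma$ from below on limits of linear images of Deep GP outputs.

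If $V\ge0$ is independent of $Z\sim\gamma_1$, then testing against $\cos(2\sqrt a\,y)$ shows that
$$\Gamma(\sqrt VZ)\ge\tfrac12\operatorname{Var}(e^{-aV})\qquad\text{for every }a>0.\tag{12}$$

### B.1 Isotropic Layers

*Proof of Theorem 3.* **Reduction to derivatives.** Let $H_0=1$ and $x_j=(j-1)\epsilon$. Take
$$k_\ell(z,z')=\lambda\exp\Big(-\frac{|z-z'|^2}{2\lambda H_{\ell-1}}\Big)\quad(\ell<L),\qquad k_L(z,z')=\exp\Big(-\frac{|z-z'|^2}{2H_{L-1}}\Big).$$
The conditional law of the increments of a hidden unit depends continuously on their variances. At normalized squared distance $d$, that variance is $2\lambda(1-e^{-d/(2\lambda)})$, which tends to $d$ locally uniformly as $\lambda\to\infty$. Variances $s(x_j-x_{j'})^2$ are those of the linear function $\sqrt s\,gx$, with $g\sim\gamma_1$.

By induction over the layers, the output converges in distribution to $(F(\sqrt s\,x_j))_j$. Here $F$ is a centered GP with kernel $e^{-(x-x')^2/2}$, and
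$$s=\prod_{\ell<L}\frac{\chi^2_{H_\ell}}{H_\ell},$$
with all factors independent of each other and of $F$. Taking finite differences and letting $\epsilon\to0$ gives
$$Y=\big(s^{r/2}F^{(r)}(0)\big)_{0\le r<N}.$$
It remains to prove $\Gamma(Y)\ge c\min\{1,N^3\tau\}$.

**Sensitivity to $s$.** Let $\Lambda_s(w)=s^{-1/2}e^{(1-1/s)w^2/2}$. Given $s$, the covariance of $Y_r$ and $Y_{r'}$ is $\int\overline{(\mathrm iw)^r}(\mathrm iw)^{r'}\Lambda_s\,d\gamma_1$. The orthonormal polynomials $q_r=\mathrm i^r\mathrm{He}_r/\sqrt{r!}$ are real linear combinations of powers of $\mathrm iw$. After an invertible real linear map, $Y$ therefore has conditional covariance
$$I+M(s)=\Big[\int\overline{q_r}\,q_{r'}\,\Lambda_s\,d\gamma_1\Big]_{r,r'<N},\qquad M(1)=0.$$
Its derivative has diagonal entries $M'(1)_{rr}=\frac12\int(w^2-1)|q_r|^2d\gamma_1=r$. Hence $D=N^{-3/2}M'(1)$ satisfies
$$\|D\|_F^2\ge N^{-3}\sum_{r<N}r^2\ge1/8.$$

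Every polynomial of degree below $N$ is a pointwise limit of exponential sums with $N$ terms: replace $w$ by $(e^{\mathrm i\delta w}-1)/(\mathrm i\delta)$ and let $\delta\to0$. The convergence also holds in $L^2(\gamma_1)$, by domination. Viewing these sums as functions of the first coordinate of $\mathbb R^N$, Fatou's lemma extends (4) to such polynomials.

For complex $s$ with $|s-1|<1/(3N)$, we have $|\Lambda_s(w)|\le2e^{w^2/(4N)}$. By (4) and Cauchy–Schwarz, $M$ is holomorphic on this disc with $\|M(s)\|_{\rm op}\le C$. Put $x=N^{3/2}(s-1)$. Cauchy's estimates and $\|\cdot\|_F\le\sqrt N\|\cdot\|_{\rm op}$ give
$$\|D\|_F\le C,\qquad\|M(s)-xD\|_F\le Cx^2\quad\text{for }|x|\le1/6.\tag{13}$$

**Small $N^3\tau$.** Let $\sigma^2=N^3\tau\le1$. For $m\le4$,
$$\mathbb Es^m=\prod_{\ell<L}\prod_{j=0}^{m-1}(1+2j/H_\ell)=1+m(m-1)\tau+O(\tau^2).$$
It follows that $\mathbb Ex=0$, $\mathbb Ex^2\ge2\sigma^2$ and $\mathbb Ex^4\le C\sigma^4$.

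Replace $s$ by $1$ whenever $|x|>1/6$. This changes $\Gamma$ by at most $C\sigma^4$. The truncated variable $\tilde x=x1\{|x|\le1/6\}$ satisfies
$$\operatorname{Var}\tilde x\ge2\sigma^2-C\sigma^4,\qquad\mathbb E|\tilde x|^3\le C\sigma^3.$$

Let $M_1,M_2$ be independent copies of the truncated matrix. The two laws compared by $\Gamma$ have conditional covariances $I+M_1$ and $I+(M_1+M_2)/2$. Apply (1) with $j=2$ to both. The terms $\pi_0$ and $\pi_1$ cancel in expectation. For the quadratic terms, use (13) and
$$\|\pi_2(A)-\pi_2(B)\|_{L^2}\le\|A-B\|_F(\|A\|_F+\|B\|_F).$$
The difference of the two laws is then
$$\tfrac12\operatorname{Var}(\tilde x)\,\pi_2(D)\,\gamma_N,$$
up to a signed measure with $\|\cdot\|_1\le C\sigma^3$.

The Hermite norm formula gives $\|\pi_2(D)\|_{L^2}^2=\frac18\|D\|_F^4+\frac14\operatorname{tr}D^4\ge c$. Gaussian hypercontractivity [17, 20] gives $\|\pi\|_{L^4}\le9\|\pi\|_{L^2}$ for polynomials of degree four. By Hölder's inequality, $\|\pi_2(D)\|_{L^1}\ge\|\pi_2(D)\|_{L^2}/81\ge c$. Thus $\Gamma(Y)\ge c\sigma^2-C\sigma^3$, and there is an absolute $c_0>0$ such that
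$$\Gamma(Y)\ge cN^3\tau\qquad\text{whenever }N^3\tau\le c_0.\tag{14}$$

**The remaining cases.** Suppose $8\tau\le c_0<N^3\tau$. Let $n\ge2$ be the largest integer with $n^3\tau\le c_0$. Then $n<N$ and $n^3\tau\ge c_0/8$. Applying (14) to the first $n$ coordinates gives $\Gamma(Y)\ge c$.

Suppose finally that $\tau>c_0/8$. The variable $\log s$ is a sum of independent variables with log-concave densities, so its density is log-concave. Its variance is $\sum_{\ell<L}\sum_{j\ge0}(H_\ell/2+j)^{-2}\ge2\tau$. A log-concave density of variance $v$ is bounded by $v^{-1/2}$ [24, Lemma 5.5]. The lower and upper quartiles of $\log s$ are therefore at least $\sqrt{\tau/2}$ apart.

Let $1/a$ be the lower quartile of $s$. Each of the events $e^{-as}\ge e^{-1}$ and $e^{-as}\le\exp(-e^{\sqrt{\tau/2}})$ has probability at least $1/4$. Hence $\operatorname{Var}(e^{-as})\ge c$. Applying (12) to the coordinate $\sqrt s\,F'(0)$ gives $\Gamma(Y)\ge c$. ∎

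### B.2 Additive Layers

*Proof of Theorem 4.* Take $k_1$ and the inputs as in B.1, and let $\lambda\to\infty$. The conditional output covariance converges in distribution to $\big[\frac1H\sum_ie^{-g_i^2(x_j-x_{j'})^2/2}\big]$, with i.i.d. $g_i\sim\gamma_1$. For $1\le r<N$, the normalized $r$-th finite difference converges as $\epsilon\to0$ to a nonzero multiple of $\sqrt VZ$, where $V=\sum_ig_i^{2r}$. By (12), it suffices to bound $\operatorname{Var}(e^{-aV})$ from below.

If $N\le14$, take $r=1$ and $a=1/H$. The variance is $(1+4/H)^{-H/2}-(1+2/H)^{-H}\ge c/H$, as required.

Otherwise take $r=N-1\ge14$. For $g\sim\gamma_1$, let
$$U=1-e^{-ag^{2r}},\qquad W=\min\{1,ag^{2r}\},$$
so that $W/2\le U\le W$. Choose $a$ so that $m:=\mathbb EU=1/(32H)$. By independence,
$$\operatorname{Var}(e^{-aV})=\big((1-m)^2+\operatorname{Var}U\big)^H-(1-m)^{2H}\ge\tfrac H2\operatorname{Var}U.\tag{15}$$

Let $u=\min\{a^{-1/(2r)},\sqrt{r/2}\}$ and $A=\{|g|>u\}$. Then $u(u+1)\le r$. The hazard rate of $|g|$ at $y\ge0$ is at most $y+1$. For $0<t\le1$, this gives
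$$\mathbb P\big(|g|>ut^{1/(2r)}\big)\le\mathbb P(A)\exp\big(u(u+1)(1-t^{1/(2r)})\big)\le\mathbb P(A)\,t^{-1/2}.$$
Integrating over $t$ yields $\mathbb E\min\{1,(g/u)^{2r}\}\le2\mathbb P(A)$. Since $au^{2r}\le1$, it follows that
$$\mathbb E[W1_{A^c}]\le au^{2r}\,\mathbb P(A)\le\mathbb E[W1_A].$$
By Cauchy–Schwarz, $(\mathbb EW)^2\le4\,\mathbb P(A)\,\mathbb EW^2$.

The two possible values of $u$ give $\mathbb P(A)\le\max\{\mathbb EW,e^{-r/4}\}$. Using $\mathbb EW\ge m$, we obtain
$$\mathbb EU^2\ge\tfrac14\mathbb EW^2\ge\tfrac1{16}\min\{m,\ m^2e^{r/4}\}.$$
The right side is at least $2m^2$, because $m\le1/32$ and $e^{r/4}\ge32$. Hence $\operatorname{Var}U\ge\frac12\mathbb EU^2$, and (15) is at least $c\min\{1,e^{N/4}/H\}$. ∎

## Appendix C: Proof of Theorem 5

Consider one transition $K_\ell\mapsto K_{\ell+1}$ at width $H$. For $z\sim\mathcal N(0,K)$, define
$$m_{jj'}(K,\xi,\xi')=\mathbb E\,\phi(z_j\xi-z_{j'}\xi'),\qquad\Phi_{\ell,H}(K)_{jj'}=\int\rho\Big(\frac1H\sum_im_{jj'}(K,\xi_i,\xi_i')\Big)d\mu_H.$$
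By dominated convergence, $m_{jj'}$ is jointly continuous. For $K_\ell$ in a bounded set, the average inside (5) has conditional variance $O(1/H)$, uniformly over the support of $\mu_H$. The function $\rho$ is bounded and uniformly continuous on compact sets. Chebyshev's inequality and Fubini's theorem therefore give, for every fixed $K^*$,
$$\mathbb E\big[\|K_{\ell+1}-\Phi_{\ell,H}(K^*)\|_F\ \big|\ K_\ell=K\big]\to0\qquad\text{as }K\to K^*\text{ and }H\to\infty\text{ jointly}.\tag{16}$$

Take any sequence of width vectors whose minimum tends to infinity, and put $K_1^*=K_1$. The matrices $\Phi_{\ell,H}(K)$ are uniformly bounded. Passing to successive subsequences, we may assume that $\Phi_{\ell,H_\ell}(K_\ell^*)$ converges to some $K_{\ell+1}^*$ for each $\ell<L$. By (16) and induction, $K_\ell\to K_\ell^*$ in probability. Thus $P$ converges weakly to $\mathcal N(0,K_L^*)$ along the subsequence. This proves the first assertion.

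If the sequential limit exists, we may evaluate each of its limits along these same subsequences. With the later widths fixed, the output law is a weakly continuous function of $K_{\ell+1}$, because the kernels are continuous. By (16), the limit in $H_1$ is therefore the output law of the chain started from $K_2^*$. Repeating this argument layer by layer identifies the sequential limit as $\mathcal N(0,K_L^*)$. Every simultaneous limit point thus equals the sequential limit. ∎
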